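# How Much Worse Can Temporal Difference Learning Get Before It Gets Better?

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference learning (TD) with linear function approximation is often analyzed by analogy with gradient descent on the value error. Gradient descent never increases that error, but TD can, even without noise. We determine by how much. Let $\gamma$ be the discount factor and $N=(1-\gamma^2)^{-1/2}$. Over all Markov chains and features, the largest factor by which noiseless TD can increase its value error is $\Theta(N\log N)$. The worst-case squared error of its $T$-th iterate is $\Theta(N^3/T)$, against $O(N^2/T)$ for the averaged iterate. Both upper bounds come from one oracle inequality, which holds at every time, allows any convex projection, and does not involve the conditioning of the features. We deduce conditioning-free $1/\sqrt T$ rates for the last iterate under i.i.d. and Markovian sampling. The results also cover Q-learning for optimal stopping.

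## 1 Introduction

TD is commonly started from a good estimate, such as the value function of a previous policy, and its current estimate is commonly used while learning continues. Both practices assume that the estimate does not become much worse on the way to its limit. Is that true?

Bhandari, Russo and Singal (2018) showed that the noiseless version of TD, which they call *mean-path TD*, behaves much like gradient descent on the squared value error. In both methods the parameter moves steadily closer to its limit. In both, the *averaged* iterate converges at a rate independent of the smallest eigenvalue $\omega$ of the feature covariance matrix.

The analogy omits one property: gradient descent decreases its loss at every step. For TD, monotonicity of the parameter error shows only that the value error grows by at most a factor $\omega^{-1/2}$, which can be arbitrarily large.

We find what replaces the descent property. Write $V_\theta$ for the approximate value function, $V_\mu$ for the true one, and $\|\cdot\|_D$ for the steady-state root-mean-square norm. For every step-size $\alpha\le 1/2$, every $T\ge1$ and every parameter $u$, mean-path TD satisfies

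$$
\|V_{\theta_T}-V_\mu\|_D\le N(13+\log_2N)\,\|V_u-V_\mu\|_D+35\,N^{3/2}\,\frac{\|u-\theta_0\|_2}{\sqrt{\alpha T}} .
$$

Neither $N\log N$ nor $N^{3/2}$ can be improved.

### 1.1 Contributions

- *The size of the overshoot.* Taking $u=\theta_0$ bounds the growth of the value error in terms of $\gamma$ alone. A matching example shows that the logarithm is necessary. The transient behavior of TD is therefore worse, by an unbounded factor, than the classical approximation factor $N$ of its limit would suggest.

- *The price of not averaging.* The last iterate converges at a conditioning-free rate. Its worst-case squared error scales as $(1-\gamma)^{-3/2}$, while that of the average is bounded by a multiple of $(1-\gamma)^{-1}$.

- *Noise and nonlinearity.* We obtain last-iterate bounds for unprojected TD with i.i.d. data, for Projected TD with Markovian data and any projection radius, and for Q-learning in optimal stopping. With a suitable step-size schedule, the i.i.d. bound has no logarithmic factors and is tight for that schedule up to an absolute constant.

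### 1.2 Related Literature

**Finite time analysis of TD.** The conditioning-free bounds of Bhandari et al. (2018) concern averaged iterates, as do the later refinements of Lee and Orabona (2026) and Kobeissi and Berthier (2026). Berthier et al. (2022) obtain conditioning-free rates by regularizing the algorithm. Last-iterate bounds for TD itself, from Srikant and Ying (2019) to Li et al. (2026), depend on $\omega$ or a similar quantity, even when the step-sizes do not. We know of no earlier determination of the overshoot or of the sharp last-iterate rate, and of no conditioning-free last-iterate bound for Q-learning in optimal stopping.

**Approximation factors.** The bound with factor $N$ on the error of the limit goes back to Tsitsiklis and Van Roy (1997, 1999). Mou et al. (2020) and Amortila et al. (2023) study when such factors are unavoidable. Schapire and Warmuth (1996) bound the cumulative error of TD against an arbitrary comparator, and our Lemma 2 is a mean-path version of that idea.

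**Last iterates in optimization.** Shamir and Zhang (2013) bound the last iterate of stochastic gradient descent up to a logarithm. Jain et al. (2019) remove the logarithm with a schedule that we borrow. These proofs use a convex objective, which TD lacks. For general monotone problems, the last iterate can be polynomially slower in $T$ than the average (Golowich et al., 2020).

**Operator theory.** In the linear, unprojected, noiseless case, bounds with some $\gamma$-dependent constant can be derived from the theory of sectorial forms (Kato, 1966). Logarithmic losses are familiar in upper bounds of that kind (Schwenninger, 2016). Our upper bounds do not use linearity. Lemma 3 is a relative of the smoothing effect for convex gradient flows (Brezis, 1973), and the sum over scales in Theorem 1 follows the pattern of Brezis and Gallouët (1980).

## 2 Problem formulation

**Markov reward process.** Consider a finite, irreducible, aperiodic Markov chain with transition kernel $\mathcal P$ and stationary distribution $\pi$. Rewards satisfy $|\mathcal R(s,s')|\le r_{\max}$, and $\gamma\in(0,1)$. The value function $V_\mu$ is the fixed point of

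$$
(T_\mu V)(s)=\sum_{s'}\mathcal P(s'|s)\big(\mathcal R(s,s')+\gamma V(s')\big).
$$

Let $D=\operatorname{diag}(\pi)$ and $\langle V,V'\rangle_D=V^\top DV'$. By Jensen's inequality and stationarity, $T_\mu$ is a $\gamma$-contraction in $\|\cdot\|_D$. Throughout,

$$
N=(1-\gamma^2)^{-1/2}.
$$

**Value function approximation.** Let $V_\theta=\Phi\theta$, where the rows $\phi(s)^\top$ of $\Phi$ satisfy $\|\phi(s)\|_2\le1$. Then

$$
\|\Phi\theta\|_D\le\|\theta\|_2,\qquad \|\Phi^\top DV\|_2\le\|V\|_D .
$$

We assume nothing else about the features. Let $\Pi_D$ be the $D$-orthogonal projection onto their span. Choose $\theta^*$ so that $V_{\theta^*}$ is the fixed point of $\Pi_DT_\mu$.

**The reference function.** Our bounds hold whether error is measured from the true value function or from the TD limit. Accordingly, $(\mathcal B,V^\star)$ denotes either $(T_\mu,V_\mu)$ or $(\Pi_DT_\mu,V_{\theta^*})$. In both cases $\mathcal B$ is a $\gamma$-contraction with fixed point $V^\star$.

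The letters $C$ and $c$ denote positive absolute constants, whose values may change between occurrences.

## 3 Temporal difference learning

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi_\Theta$. The choice $\Theta=\mathbb R^d$ gives the unprojected algorithm. From a deterministic $\theta_0\in\Theta$, TD processes transitions $(s_t,s_t')$ by

$$
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha_tg_t(\theta_t)\big),\qquad
g_t(\theta)=\big(\mathcal R(s_t,s_t')+\gamma V_\theta(s_t')-V_\theta(s_t)\big)\phi(s_t).
$$

Define the residual $y(V)=V-\mathcal BV$. Since $\Phi^\top D\Pi_D=\Phi^\top D$, the steady-state mean of the update is, for either choice of $\mathcal B$,

$$
\bar g(\theta)=-\Phi^\top D\,y(V_\theta).
$$

For $\alpha\in(0,1/2]$, set

$$
\Psi(\theta)=\Pi_\Theta\big(\theta+\alpha\bar g(\theta)\big),\qquad
p(\theta)=\frac{\|\Psi(\theta)-\theta\|_2}{\alpha}.
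$$

A *mean path* is a sequence in $\Theta$ with $\theta_{t+1}=\Psi(\theta_t)$. We call $p(\theta)$ the *speed* at $\theta$.

## 4 Outline of analysis

**Noiseless case.** Section 5 compares a mean path with shifted copies of itself. Each dyadic time scale contributes at most $N$ times the initial error. A bound on the speed shows that, at time $T$, scales much shorter than $T/N$ contribute little. This leaves about $\log_2N$ scales.

**Lower bounds.** Section 6 builds Markov chains on which TD behaves like a weakly damped wave. The error is large when the frequencies of the wave come into phase.

**Sampled observations.** Section 7 follows the random iterates with mean paths launched at times approaching $T$ geometrically.

**Extensions.** Section 8 treats optimal stopping and eligibility traces.

## 5 Analysis of mean-path TD

### 5.1 Comparison with gradient descent

A gradient step on $\frac12\|V_\theta-V_{\theta^*}\|_D^2$ multiplies the value error by $I-\alpha\Phi\Phi^\top D$. This matrix is self-adjoint for $\langle\cdot,\cdot\rangle_D$ and has eigenvalues in $[0,1]$. So the error never increases, and any bound on its running average also bounds its last value. For TD the matrix is $I-\alpha\Phi\Phi^\top D(I-\gamma\mathcal P)$, and this argument fails.

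We use the following inequality instead. For any $V,V'$, put $v=V-V'$ and $w=y(V)-y(V')$. The contraction property says that $\|v-w\|_D\le\gamma\|v\|_D$. Squaring gives

$$
2\langle v,w\rangle_D\ge\|w\|_D^2+N^{-2}\|v\|_D^2. \tag{1}
$$

### 5.2 Key properties of mean paths

The first lemma compares two points after one step.

**Lemma 1.** *Let $\theta,\theta'\in\Theta$, $v=V_\theta-V_{\theta'}$ and $w=y(V_\theta)-y(V_{\theta'})$. Then*

$$
\|\Psi(\theta)-\Psi(\theta')\|_2^2\le\|\theta-\theta'\|_2^2-\alpha\Big(N^{-2}\|v\|_D^2+\tfrac12\|w\|_D^2\Big), \tag{2}
$$

$$
\|V_\theta-V_{\theta'}\|_D^2\le2N^2\,\|\theta-\theta'\|_2\,\big(p(\theta)+p(\theta')\big). \tag{3}
$$

*Proof.* Projection is non-expansive, so the left side of (2) is at most

$$
\|\theta-\theta'\|_2^2-2\alpha\langle v,w\rangle_D+\alpha^2\|w\|_D^2 .
$$

Now use (1) and $\alpha\le1/2$.

For (3), let $a=\|\theta-\theta'\|_2$ and $a'=\|\Psi(\theta)-\Psi(\theta')\|_2$. By (2), $\alpha N^{-2}\|v\|_D^2\le a^2-a'^2\le2a(a-a')$. The triangle inequality gives $a-a'\le\alpha(p(\theta)+p(\theta'))$. ∎

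In particular, $\Psi$ is non-expansive, and the speed is non-increasing along a mean path. The next lemma controls the cumulative error.

**Lemma 2.** *Let $u\in\Theta$ and $\varepsilon=\|V_u-V^\star\|_D$. Every mean path satisfies*

$$
\|\theta_T-u\|_2^2+\frac{\alpha}{N^2}\sum_{t=0}^{T-1}\|V_{\theta_t}-V^\star\|_D^2\le\|\theta_0-u\|_2^2+\frac{\alpha T}{1-\alpha}\,\varepsilon^2 .
$$

*Proof.* Write $y_t=y(V_{\theta_t})$. Applying (1) to $V_{\theta_t}$ and $V^\star$, whose residual is zero, gives

$$
\begin{aligned}
\|\theta_{t+1}-u\|_2^2-\|\theta_t-u\|_2^2
&\le-2\alpha\langle y_t,V_{\theta_t}-V_u\rangle_D+\alpha^2\|y_t\|_D^2\\
&\le-\alpha N^{-2}\|V_{\theta_t}-V^\star\|_D^2+\alpha\big(2\varepsilon\|y_t\|_D-(1-\alpha)\|y_t\|_D^2\big).
\end{aligned}
$$

The last bracket is at most $\varepsilon^2/(1-\alpha)$. Sum over $t$. ∎

By Jensen's inequality, the average $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$ satisfies

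$$
\|V_{\bar\theta_T}-V^\star\|_D\le\frac{N\varepsilon}{\sqrt{1-\alpha}}+N\,\frac{\|u-\theta_0\|_2}{\sqrt{\alpha T}}. \tag{4}
$$

This is the benchmark for the last iterate.

The third lemma is the main tool. A path can move quickly without getting far if it oscillates. The lemma shows that by step $n$, oscillations with period much shorter than $n/N$ have died out.

**Lemma 3 (Displacement controls speed).** *Suppose $a_0,a_1,a_2\ge0$, and a mean path satisfies*

$$
\|\theta_h-\theta_0\|_2\le a_0+a_1\sqrt{\alpha h}+a_2\,\alpha h\qquad\text{for all }h\ge1 .
$$

*Then for all $n\ge1$,*

$$
p(\theta_n)\le300\,\frac{Na_0}{\alpha n}+17\,a_1\sqrt{\frac N{\alpha n}}+1.1\,a_2 .
$$

*Proof.* Keep the notation $y_t=y(V_{\theta_t})$, and set

$$
d_t=\theta_{t+1}-\theta_t,\quad E_t=\|d_t\|_2^2,\quad v_t=\Phi d_t,\quad w_t=y_{t+1}-y_t,\quad\delta_h=\|\theta_h-\theta_0\|_2 .
$$

Applying (2) to consecutive iterates gives

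$$
\alpha\Big(N^{-2}\|v_t\|_D^2+\tfrac12\|w_t\|_D^2\Big)\le E_t-E_{t+1}. \tag{5}
$$

*Step 1: One block of length $h$.* Write $d_t=-\alpha\Phi^\top Dy_t-\nu_t$, where $\nu_t$ is the correction made by the projection. It satisfies $\nu_t^\top(\theta-\theta_{t+1})\le0$ for all $\theta\in\Theta$. Fix $i\ge0$ and $h\ge1$, and let $\Delta=\theta_{i+h+1}-\theta_{i+1}$. Then $\nu_t^\top d_t\ge0$ and $\nu_i^\top\Delta\le0$, so

$$
E_t\le-\alpha\langle y_t,v_t\rangle_D,\qquad
d_i^\top\Delta\ge-\alpha\sum_{t=i+1}^{i+h}\langle y_i,v_t\rangle_D .
$$

For $i<t\le i+h$ we have $\|y_t-y_i\|_D\le\sum_{j=i}^{i+h-1}\|w_j\|_D$. Therefore

$$
\begin{aligned}
\sum_{t=i+1}^{i+h}E_t-d_i^\top\Delta
&\le\alpha\sum_{t=i+1}^{i+h}\langle y_i-y_t,v_t\rangle_D\\
&\le\alpha h\Big(\sum_{t=i}^{i+h}\|v_t\|_D^2\Big)^{1/2}\Big(\sum_{t=i}^{i+h}\|w_t\|_D^2\Big)^{1/2}\\
&\le\frac{hN}{\sqrt2}\,(E_i-E_{i+h+1}).
\end{aligned}
$$

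The last step uses (5) and $ab\le\frac N{\sqrt2}(N^{-2}a^2+\frac12b^2)$.

Non-expansiveness gives $\|\Delta\|_2\le\delta_h$, so $d_i^\top\Delta\le\frac h2E_i+\frac1{2h}\delta_h^2$. Also, each $E_t$ in the sum on the left is at least $E_{i+h+1}$. Rearranging, and using $1+\sqrt2N\le3N$, we obtain

$$
E_{i+h+1}\le\frac{\delta_h^2}{h^2}+3N\,(E_i-E_{i+h+1}). \tag{6}
$$

*Step 2: Many blocks.* Let $m=\lceil24N\rceil\le25N$. Sum (6) over $m$ consecutive blocks and divide by $m$. Since $E_t$ is non-increasing and $h+1\le2h$,

$$
E_{i+2mh}\le\frac{\delta_h^2}{h^2}+\frac{E_i}8 .
$$

*Step 3: Doubling the block length.* Let $t_k=4m(2^k-1)$, so that $t_k-t_{k-1}=2m\,2^k$. Starting from $E_0=\delta_1^2$, Step 2 gives

$$
E_{t_k}\le\sum_{j=0}^k8^{\,j-k}\big(2^{-j}\delta_{2^j}\big)^2 .
$$

Take the largest $k$ with $t_k\le n$, and put $h=2^k$. Then $n<t_{k+1}\le200Nh$. The hypothesis on $\delta_h$ and Minkowski's inequality yield

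$$
\alpha\,p(\theta_n)\le\sqrt{E_{t_k}}\le\sqrt2\,\frac{a_0}h+\sqrt{\tfrac43}\,a_1\sqrt{\frac\alpha h}+\sqrt{\tfrac87}\,a_2\alpha .
$$

Substituting $1/h\le200N/n$ completes the proof. ∎

### 5.3 Finite time analysis of the last iterate

The following theorem is the last-iterate counterpart of (4). The first coefficient gains a logarithm, and the second gains a factor $\sqrt N$.

**Theorem 1.** *For every mean path with $\alpha\le1/2$, every $T\ge1$ and every $u\in\Theta$,*

$$
\|V_{\theta_T}-V^\star\|_D\le N(13+\log_2N)\,\|V_u-V^\star\|_D+35\,N^{3/2}\,\frac{\|u-\theta_0\|_2}{\sqrt{\alpha T}} .
$$

*Proof.* Put $\varepsilon=\|V_u-V^\star\|_D$ and $\rho=\|u-\theta_0\|_2$. Let $(u_t)$ be the mean path started at $u$.

*Step 1: Bound the speeds.* Lemma 2 gives $\|u_h-u\|_2\le\varepsilon\sqrt{2\alpha h}$. Since $\|\theta_h-u_h\|_2\le\rho$, we also have $\|\theta_h-\theta_0\|_2\le2\rho+\varepsilon\sqrt{2\alpha h}$. By Lemma 3,

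$$
p(u_T)\le25\,\varepsilon\sqrt{\frac N{\alpha T}},\qquad
p(\theta_T)\le\frac{600N\rho}{\alpha T}+25\,\varepsilon\sqrt{\frac N{\alpha T}} . \tag{7}
$$

*Step 2: Compare the two paths.* Let $X=N^{3/2}\rho/\sqrt{\alpha T}$. By (3) and (7),

$$
\|V_{\theta_T}-V_{u_T}\|_D^2\le1200X^2+100N\varepsilon X\le(35X+2N\varepsilon)^2 .
$$

*Step 3: Bound the error of $u_T$.* Define the forward averages $A_h=h^{-1}\sum_{t=T}^{T+h-1}V_{u_t}$, so that $A_1=V_{u_T}$. We have

$$
A_{2h}-A_h=\frac1{2h}\sum_{t=T}^{T+h-1}\big(V_{u_{t+h}}-V_{u_t}\big).
$$

Sum (2) along the two mean paths $(u_{t+h})$ and $(u_t)$ from $t=T$, and apply Cauchy–Schwarz. This gives

$$
\|A_{2h}-A_h\|_D\le\frac{N\,\|u_{T+h}-u_T\|_2}{2\sqrt{\alpha h}}\le\frac{N\varepsilon}2\min\Big\{\sqrt2,\ 25\sqrt{Nh/T}\Big\}.
$$

The second inequality holds because $\|u_{T+h}-u_T\|_2$ is bounded both by $\|u_h-u\|_2$ and by $\alpha h\,p(u_T)$.

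Now sum over the powers of two $h<T$. Those with $h\le T/(625N)$ contribute at most $1.71N\varepsilon$, by a geometric series. There are at most $1+\log_2(625N)$ others, and together they contribute at most $(7.29+\log_2N)N\varepsilon$.

For the first power of two $h\ge T$, Lemma 2 gives

$$
\|A_h-V^\star\|_D^2\le\frac1h\sum_{t<T+h}\|V_{u_t}-V^\star\|_D^2\le4N^2\varepsilon^2 .
$$

Hence $\|V_{u_T}-V^\star\|_D\le(11+\log_2N)N\varepsilon$. Adding the bound from Step 2 proves the theorem. ∎

## 6 Lower bounds

Both losses relative to (4) are necessary. Call an instance *admissible* if its rewards are zero, its transition probabilities are all positive, and its features are linearly independent with $\|\phi(s)\|_2\le1$. On such an instance $\theta^*=0$ and $V_\mu=0$, so the value error is simply $\|V_\theta\|_D$.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a number $L_\gamma$ with the following property. Let $\alpha_0,\dots,\alpha_{T-1}\in(0,1/2]$ be any step-sizes with sum $L\ge L_\gamma$. Each inequality below holds for the recursion $\theta_{t+1}=\theta_t+\alpha_t\bar g(\theta_t)$ on some admissible instance, from some $\theta_0\ne0$:*

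*(a)* $\ \|V_{\theta_T}\|_D\ge c\,N(1+\log N)\,\|V_{\theta_0}\|_D$.

*(b)* $\ \|V_{\theta_T}\|_D\ge c\,N^{3/2}\,\|\theta_0\|_2/\sqrt L$.

Part (a) matches Theorem 1 with $u=\theta_0$, and part (b) matches it with $u=\theta^*$.

### 6.1 Linear systems that TD can imitate

Write $\|x\|_S^2=x^\top Sx$. The next lemma reduces the problem to one about differential equations.

**Lemma 4.** *Let $S$ be symmetric positive definite and $J$ skew-symmetric, with*

$$
1+\|S^{-1/2}JS^{-1/2}\|_2^2<N^2 .
$$

*Fix $\theta_0\neq0$, $t_*>0$ and $\delta>0$, and let $\theta(t)=e^{-t(S+J)}\theta_0$. For all step-sizes in $(0,1/2]$ with sufficiently large sum $L$, there is an admissible instance on which $\|V_{\theta_0}\|_D$ and $\|V_{\theta_T}\|_D$ are within factors $1\pm\delta$ of, respectively,*

$$
N\sqrt{t_*/L}\;\|\theta_0\|_S\qquad\text{and}\qquad N\sqrt{t_*/L}\;\|\theta(t_*)\|_S .
$$

*Proof.* Let $M=S^{-1/2}JS^{-1/2}$, and define $\Gamma$ by $I-\gamma\Gamma=N^{-2}(I+M)$. Then $\gamma\Gamma=\gamma^2I-N^{-2}M$. Since $M$ is skew-symmetric,

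$$
\|\gamma\Gamma\|_2^2=\gamma^4+N^{-4}\|M\|_2^2<\gamma^2 .
$$

So there are jointly Gaussian vectors $Z,Z'$, each standard, with $\mathbb E[ZZ'^\top]=\Gamma$ and an everywhere positive joint density.

Partition $\mathbb R^d$ into finitely many cells of positive measure, and use the cells as states. Set

$$
\mathcal P(s'|s)=\mathbb P(Z'\in s'\mid Z\in s),\qquad\psi(s)=\mathbb E[Z\mid Z\in s].
$$

All transition probabilities are positive, and $\pi(s)=\mathbb P(Z\in s)$. By refining the partition we can make $\psi$ approximate $Z$ in $L^2$. The steady-state moments $\mathbb E[\psi(s)\psi(s)^\top]$ and $\mathbb E[\psi(s)\psi(s')^\top]$ are then as close as we like to $I$ and $\Gamma$.

Fix a sufficiently fine partition, and take $\phi=N\sqrt{t_*/L}\,S^{1/2}\psi$. These features are normalized once $L$ is large. With zero rewards,

$$
\Phi^\top D\Phi=N^2(t_*/L)\,S',\qquad\bar g(\theta)=-(t_*/L)\,A'\theta,
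$$

where $S'$ and $A'$ do not depend on $L$ and are as close as we like to $S$ and $S+J$. The recursion is Euler's method for $\dot\theta=-A'\theta$ on $[0,t_*]$, with mesh at most $t_*/(2L)$. It converges as $L\to\infty$, uniformly over the step-sizes. ∎

### 6.2 Proof of Theorem 2

If $N<9$, both claims follow from Lemma 4 with $S=1$, $J=0$ and $t_*=1$. Assume from now on that $N\ge9$. Put $n=\lfloor N/3\rfloor$ and $\beta=1/30$, and note that $1+(2n)^2<N^2$.

Regard $\mathbb C^{n-1}$ as a real Euclidean space. For $j=1,\dots,n-1$, define

$$
(J_0x)_j=-\mathrm i\,j\,x_j,\qquad b_j=\sqrt{2(1-j/n)},\qquad\tilde b_j=-\mathrm i\,e^{\mathrm ij\pi/2}\,b_j .
$$

The map $J_0$ is skew-symmetric with norm less than $n$. Let

$$
k(t)=\sum_jb_j^2\cos jt,\qquad
\tilde k(t)=\sum_jb_j^2\sin jt=\frac{n\sin t-\sin nt}{2n\sin^2(t/2)} .
$$

Direct calculation gives

$$
\begin{gathered}
b^\top e^{-tJ_0}b=\tilde b^\top e^{-tJ_0}\tilde b=k(t),\\
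\tilde b^\top e^{-tJ_0}b=\tilde k(\tfrac\pi2-t),\qquad b^\top e^{-tJ_0}\tilde b=\tilde k(\tfrac\pi2+t).
\end{gathered} \tag{8}
$$

The function $1+k$ is the Fejér kernel, which is nonnegative and has integral $\pi$ over $[0,\pi]$. Hence

$$
|k|\le k(0)=\|b\|_2^2=n-1,\qquad\beta\int_0^{\pi/2}|k|\le\frac16 . \tag{9}
$$

The closed form for $\tilde k$ shows that $\tilde k\ge0$ on $[0,\pi]$ and $\tilde k\le2$ on $[\pi/2,\pi]$. Integrating term by term and keeping only the odd $j$,

$$
\int_0^{\pi/2}\tilde k\ \ge\sum_{j<n,\ j\text{ odd}}\Big(\frac2j-\frac2n\Big)\ \ge\ \log n-1 . \tag{10}
$$

**Part (b).** We start a wave so that it comes into focus on the direction $b$ at time 1. Take

$$
S=I+\beta bb^\top,\qquad J=J_0,\qquad\theta_0=e^{J_0}b .
$$

Since $S\succeq I$, the hypothesis of Lemma 4 holds. By variation of constants, $z(t)=e^t\,b^\top\theta(t)$ satisfies

$$
z(t)=k(t-1)-\beta\int_0^tk(t-r)\,z(r)\,dr .
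$$

By (9), $\max_{[0,1]}|z|\le\frac65(n-1)$, and therefore $z(1)\ge\frac45(n-1)$. It follows that

$$
\|\theta(1)\|_S^2\ge\beta e^{-2}z(1)^2\ge\frac{n-1}{350}\,\|\theta_0\|_2^2 .
$$

Lemma 4 with $t_*=1$ gives (b).

**Part (a).** We add a slowly moving coordinate. It carries little value error, but it drives the wave with a nearly constant force. Let $S_0=I+\beta bb^\top+\beta\tilde b\tilde b^\top$. For small $\epsilon>0$, take

$$
S=\begin{pmatrix}S_0&0\\0&\epsilon^2/(\beta n^2)\end{pmatrix},\qquad
J=\begin{pmatrix}J_0&-\epsilon b\\\epsilon b^\top&0\end{pmatrix},\qquad
\theta_0=\begin{pmatrix}0\\1/\epsilon\end{pmatrix}.
$$

Since $S_0\succeq I$ and $b^\top S_0^{-1}b\le1/\beta$, we have $\|S^{-1/2}JS^{-1/2}\|_2\le2n$. So Lemma 4 applies. The initial error is $\|\theta_0\|_S=1/(n\sqrt\beta)$.

Write $\theta(t)=(x(t),\chi(t)/\epsilon)$. Then

$$
\dot x=-(S_0+J_0)x+\chi b,\qquad\dot\chi=-\epsilon^2\big(b^\top x+\chi/(\beta n^2)\big).
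$$

As $\epsilon\to0$, the solution converges uniformly on $[0,\pi/2]$ to the one with $\chi\equiv1$. We analyze this limit. With $f=1-\beta b^\top x$ and $z=\tilde b^\top x$, it satisfies

$$
x(t)=\int_0^te^{-(t-r)}e^{-(t-r)J_0}\big(f(r)\,b-\beta z(r)\,\tilde b\big)\,dr . \tag{11}
$$

We first show that the force $f$ stays positive. The energy obeys

$$
\frac12\frac d{dt}\|x\|_2^2\le b^\top x-\beta(b^\top x)^2-\beta z^2\le\frac1{4\beta}-\beta z^2 .
$$

Integrating from $x(0)=0$ and applying Cauchy–Schwarz gives $\beta\int_0^{\pi/2}|z|\le\pi/4$. Now take the inner product of (11) with $\beta b$. By (8) and (9), with maxima taken over $[0,\pi/2]$,

$$
\max|f-1|\le\tfrac16\max|f|+\tfrac\pi2\beta .
$$

This implies $f\ge1/2$ on that interval.

Next, take the inner product of (11) with $\tilde b$ at $t=\pi/2$. By (8), (9) and (10),

$$
\tfrac76\max|z|\ \ge\int_0^{\pi/2}e^{-(\pi/2-r)}\,\tilde k(r)f(r)\,dr\ \ge\ \frac{\log n-1}{10}.
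$$

Let $t_*>0$ be a time at which $|z|$ is largest. For small enough $\epsilon$, the original system satisfies

$$
\frac{\|\theta(t_*)\|_S}{\|\theta_0\|_S}\ge\beta n\,|\tilde b^\top x(t_*)|\ge\frac{n(\log n-1)}{360}.
$$

Lemma 4 gives (a). ∎

## 7 Analysis for the i.i.d. and Markov chain observation models

### 7.1 Finite time bounds

**Step-sizes.** Fix $T\ge4$ and $\alpha\le1/2$, and let $K=\lfloor\log_2T\rfloor$. Set

$$
T_0=0,\qquad T_j=T-2^{K-j}\quad(1\le j\le K),\qquad T_{K+1}=T .
$$

Epoch $j$ consists of the times $T_j\le t<T_{j+1}$. Its length $m_j$ satisfies $2^{-j}T/4\le m_j\le2^{-j}T$. During epoch $j$ we use the step-size $\alpha q^j$. Here $q=1$ gives a *constant* step-size, and $q=1/2$ gives the *halving schedule*, following Jain et al. (2019).

**The i.i.d. model.** Transitions are independent, with $s_t\sim\pi$ and $s'_t\sim\mathcal P(\cdot|s_t)$. There is no projection, and we require $\alpha\le1/\sqrt T$. Set

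$$
\sigma^2=\mathbb E\|g_t(\theta^*)\|_2^2,\qquad G^2=8\|\theta_0-\theta^*\|_2^2+18\sigma^2,\qquad\tau=0 .
$$

**The Markov chain model.** Transitions come from one trajectory, so $s_t'=s_{t+1}$. The set $\Theta$ is a ball of any radius $R$ about the origin, and it need not contain $\theta^*$. Set $G=2r_{\max}+2R$. Let $\tau$ be the smallest integer with

$$
\max_s\,d_{\rm TV}\big(\mathcal P^\tau(\cdot|s),\pi\big)\le\alpha_{T-1}.
$$

In both models, put $B=4G\sqrt{1+\tau}$. Noise adds a single term to the bound of Theorem 1.

**Theorem 3.** *Let $\Lambda=1$ for the halving schedule and $\Lambda=\log T$ for a constant step-size. In either model, for every $u\in\Theta$,*

$$
\sqrt{\mathbb E\|V_{\theta_T}-V^\star\|_D^2}\le C\left[N(1+\log N)\,\|V_u-V^\star\|_D+N^{3/2}\Big(\frac{\|u-\theta_0\|_2}{\sqrt{\alpha T}}+\Lambda B\sqrt\alpha\Big)\right].
$$

Take the halving schedule with $\alpha=1/\sqrt T$, and choose $u=\theta^*$ and $V^\star=V_{\theta^*}$. In the i.i.d. model we get

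$$
\mathbb E\|V_{\theta_T}-V_{\theta^*}\|_D^2\le C\,\frac{\|\theta_0-\theta^*\|_2^2+\sigma^2}{(1-\gamma)^{3/2}\sqrt T}. \tag{12}
$$

In the Markov model with $R\ge\|\theta^*\|_2$, the same bound holds with numerator $G^2(1+\tau)$.

**Remark 1.** For this schedule and large $T$, the bound (12) is tight. In the i.i.d. model $\mathbb E\theta_t$ follows the noiseless recursion, so Theorem 2 transfers to the root-mean-square error by Jensen's inequality. Its instances have $\sigma=0$, and here $\sqrt T/2\le L\le\sqrt T$. The same argument applies to the constant step-size $1/\sqrt T$. It shows that the factor $(1-\gamma)^{-1}$, which Bhandari et al. (2018) prove for the averaged iterate, is false for the last iterate.

### 7.2 Analysis

Let $\eta=\alpha q^K$. Every step-size is an integer multiple of $\eta$. In this subsection, $\Psi$ and $p$ are defined with step-size $\eta$, and $\Psi_\ell$ denotes $\ell/\eta$ applications of $\Psi$. Put

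$$
\ell_j=\alpha q^jm_j,\qquad z_j=\Psi_{\ell_j}(\theta_{T_j}),\qquad r_j=\|\theta_{T_{j+1}}-z_j\|_2 .
$$

Thus $r_j$ measures how far the iterates stray from a mean path during epoch $j$. We bound it by adapting the bias argument of Bhandari et al. (2018) to a moving target.

**Lemma 5.** *In both models, $\mathbb E\,r_j^2\le B^2(\alpha q^j)^2m_j$.*

*Proof.* Let $a=\alpha q^j$. For $T_j\le t\le T_{j+1}$, let $x_t=\Psi_{a(t-T_j)}(\theta_{T_j})$. Write $x_{t,i}=\Psi^i(x_t)$, for $0\le i<a/\eta$, for the intermediate points.

*Step 1: The vectors $g_t(\theta_t)$, $\bar g(\theta_t)$ and $\bar g(x_{t,i})$ have mean squared norm at most $G^2$.* In the Markov model their norms are always at most $G$.

In the i.i.d. model, fix $\theta$, and let $\xi$ and $\xi'$ be the values of $V_\theta-V_{\theta^*}$ at $s_t$ and $s'_t$. Then

$$
g_t(\theta)-g_t(\theta^*)=-(\xi-\gamma\xi')\,\phi(s_t),\qquad\mathbb E\,\xi'^2\le\mathbb E\,\xi^2 . \tag{13}
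$$

Hence $\mathbb E(\xi-\gamma\xi')^2\le2\,\mathbb E[\xi(\xi-\gamma\xi')]=2\,\bar g(\theta)^\top(\theta^*-\theta)$. The same expectation is also at most $4\|\theta-\theta^*\|_2^2$. So

$$
\mathbb E\|g_t(\theta)\|_2^2\le2\sigma^2+\min\big\{4\,\bar g(\theta)^\top(\theta^*-\theta),\ 8\|\theta-\theta^*\|_2^2\big\}.
$$

The first bound and $\alpha_t\le1/2$ show that $\mathbb E\|\theta_t-\theta^*\|_2^2$ grows by at most $2\alpha_t^2\sigma^2$ per step, and thus by at most $2\sigma^2$ in total. The second bound then gives $\mathbb E\|g_t(\theta_t)\|_2^2\le G^2$. Jensen's inequality covers $\bar g(\theta_t)$. Finally, $\|\bar g\|_2$ is non-increasing along an unprojected mean path, which covers $\bar g(x_{t,i})$.

*Step 2: A one-step recursion.* Move $\theta_t$ first and $x_t$ second:

$$
\begin{aligned}
\mathbb E\|\theta_{t+1}-x_t\|_2^2&\le\mathbb E\|\theta_t-x_t\|_2^2+2a\,\mathbb E\big[g_t(\theta_t)^\top(\theta_t-x_t)\big]+a^2G^2,\\
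\mathbb E\|\theta_{t+1}-x_{t+1}\|_2^2&\le\mathbb E\|\theta_{t+1}-x_t\|_2^2+2\eta\sum_i\mathbb E\big[\bar g(x_{t,i})^\top(x_{t,i}-\theta_{t+1})\big]+a^2G^2 .
\end{aligned}
$$

By (1), $\bar g(x_{t,i})^\top(x_{t,i}-\theta_t)\le\bar g(\theta_t)^\top(x_{t,i}-\theta_t)$. Both $\theta_{t+1}-\theta_t$ and $x_{t,i}-x_t$ have $L^2$ norm at most $aG$. So each term in the sum is at most $\mathbb E[\bar g(\theta_t)^\top(x_t-\theta_t)]+2aG^2$. With $\zeta_t(\theta,x)=(g_t(\theta)-\bar g(\theta))^\top(\theta-x)$, we obtain

$$
\mathbb E\|\theta_{t+1}-x_{t+1}\|_2^2\le\mathbb E\|\theta_t-x_t\|_2^2+2a\,\mathbb E\,\zeta_t(\theta_t,x_t)+6a^2G^2 .
$$

*Step 3: The bias.* In the i.i.d. model, $\mathbb E\,\zeta_t(\theta_t,x_t)=0$.

In the Markov model, $g_t$ and $\bar g$ are 2-Lipschitz, and $\Theta$ has diameter at most $G$. So $|\zeta_t|\le2G^2$, and $\zeta_t$ is $6G$-Lipschitz in $\theta$ and $2G$-Lipschitz in $x$. For $l=\max\{T_j,t-\tau\}$, this gives

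$$
\zeta_t(\theta_t,x_t)\le\zeta_t(\theta_l,x_l)+8\tau aG^2 .
$$

If $l=T_j$, the first term on the right vanishes. Otherwise, condition on $s_0,\dots,s_l$, which determine $(\theta_l,x_l)$. The conditional law of $(s_t,s_{t+1})$ is within $a$ of its stationary law in total variation. Under the stationary law $\zeta_t$ has mean zero, so $\mathbb E\,\zeta_t(\theta_l,x_l)\le4aG^2$.

Each step therefore adds at most $(14+16\tau)a^2G^2\le a^2B^2$. Summing over the epoch proves the lemma. ∎

*Proof of Theorem 3.* Define

$$
W=N\|V_u-V^\star\|_D+N^{3/2}\,\frac{\|u-\theta_0\|_2}{\sqrt{\alpha T}},\qquad Z=N^{3/2}B\sqrt\alpha .
$$

We first bound the speeds $p_j=p(z_j)$. Since $\ell_0\ge\alpha T/2$, the bound (7) gives $\sqrt{\alpha TN}\,p_0\le CW$.

The mean path from $\theta_{T_{j+1}}$ stays within $r_j$ of the mean path from $z_j$. Its displacement after $h$ steps is thus at most $2r_j+\eta h\,p_j$. By Lemma 3, for $j<K$,

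$$
p_{j+1}\le600\,Nr_j/\ell_{j+1}+1.1\,p_j .
$$

Lemma 5 gives $\|r_j\|_{L^2}\le B\alpha q^j\,2^{-j/2}\sqrt T$, and we have $\ell_{j+1}\ge\alpha q^j2^{-j}T/16$. Because $1.1<\sqrt2$, unrolling the recursion yields

$$
\sqrt{\alpha TN}\;\|p_j\|_{L^2}\le C\big(1.1^jW+2^{j/2}Z\big).
$$

Now let $Y_j=\Psi_{\ell_j+\dots+\ell_K}(\theta_{T_j})$. This is the point reached by following the mean path from the start of epoch $j$ to the end of the run. We have $p(Y_j)\le p_j$ and, for $j<K$, $\|Y_{j+1}-Y_j\|_2\le r_j$. By (3) and Cauchy–Schwarz,

$$
\mathbb E\|V_{Y_{j+1}}-V_{Y_j}\|_D^2\le2N^2\|r_j\|_{L^2}\big(\|p_j\|_{L^2}+\|p_{j+1}\|_{L^2}\big)\le C\,q^jZ\big(0.8^jW+Z\big).
$$

The last epoch has one step and $Y_K=z_K$, so $\mathbb E\|V_{\theta_T}-V_{Y_K}\|_D^2\le\mathbb E\,r_K^2\le Z^2$. Summing square roots gives

$$
\sqrt{\mathbb E\|V_{\theta_T}-V_{Y_0}\|_D^2}\le C\big(\sqrt{ZW}+\Lambda Z\big)\le C(W+\Lambda Z).
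$$

Finally, $Y_0$ lies on the mean path from $\theta_0$, with total step-size at least $\alpha T/2$. Applying Theorem 1 to $Y_0$ completes the proof. ∎

## 8 Extensions: optimal stopping and eligibility traces

**Q-learning for optimal stopping.** Let $r(s)$ be the reward for continuing and $U(s)$ the reward for stopping, both bounded in absolute value by $r_{\max}$. The optimal continuation value $Q^*$ is the fixed point of

$$
(FQ)(s)=r(s)+\gamma\sum_{s'}\mathcal P(s'|s)\max\{U(s'),Q(s')\}.
$$

The algorithm of Tsitsiklis and Van Roy (1999) uses the nonlinear update

$$
g_t(\theta)=\big(r(s_t)+\gamma\max\{U(s'_t),V_\theta(s'_t)\}-V_\theta(s_t)\big)\phi(s_t).
$$

Let $V_{\theta^*}$ now denote the fixed point of $\Pi_DF$.

**Theorem 4.** *Theorems 1 and 3 hold for this algorithm, with $V^\star=Q^*$ or $V^\star=V_{\theta^*}$. Both coefficients in Theorem 1 remain optimal up to absolute constants.*

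*Proof.* The map $x\mapsto\max\{U(s'),x\}$ is 1-Lipschitz. So $F$ and $\Pi_DF$ are $\gamma$-contractions in $\|\cdot\|_D$, and $\bar g$ has the form given in Section 3. Section 5 used nothing else.

Section 7 also used that $g_t$ is 2-Lipschitz, that it is bounded by $G$ on the ball, and (13). The first two facts are immediate. The third holds with

$$
\xi'=\max\{U(s'_t),V_\theta(s'_t)\}-\max\{U(s'_t),V_{\theta^*}(s'_t)\}.
$$

For the lower bounds, take the instances of Theorem 2 with $r=0$. Let $U$ be a negative constant below every value $V_{\theta_t}(s)$ with $t\le T$. Then $Q^*=0$ and the mean path is unchanged. ∎

**TD($\lambda$).** Tsitsiklis and Van Roy (1997) show that the steady-state TD($\lambda$) update is $\Phi^\top D(T_\mu^{(\lambda)}V_\theta-V_\theta)$. The operator $T_\mu^{(\lambda)}$ fixes $V_\mu$ and is a contraction in $\|\cdot\|_D$ with modulus $\kappa=\gamma(1-\lambda)/(1-\gamma\lambda)$. So Theorem 1 holds for mean-path TD($\lambda$) with $N=(1-\kappa^2)^{-1/2}$. We do not claim that it is sharp when $\lambda>0$.

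## 9 Conclusions

TD does not descend the value error, but the discount factor alone limits how far it can climb. The worst-case growth is of order $N\log N$. Reporting the last iterate instead of the average costs a factor of order $N$ in the worst-case squared error bound. Projection and the nonlinearity of optimal stopping add nothing to either cost.

Some questions remain. We have not optimized the constants, and in our example the logarithm matters only at very long horizons. The examples use about $N$ features, so better bounds may hold in low dimension. We do not know whether the coefficient $N^{3/2}$ of the noise term in Theorem 3 is optimal, or whether the full factor $\log T$ is needed for a constant step-size.
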